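# Block CUR from a Single Second-Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition approximates a matrix using a few of its own rows and columns. Oswal, Jain, Xu and Eriksson showed that a relative-error approximation is possible even when columns are available only in predefined blocks. We give a short, self-contained proof of their theorem, for the same algorithm and with $1/\varepsilon$ in place of $1/\varepsilon^2$ in both sample sizes. Existing arguments first show that the sampled problem is well conditioned. We remove this step by measuring the excess error as a fraction of the algorithm's own error. On every outcome, including rank-deficient ones, this fraction is at most the squared deviation of a sample mean. One variance calculation and one use of Markov's inequality then give the theorem.

## 1 Introduction

A large data matrix $A$ is often stored in factored form. The truncated SVD $A_k$ is the most accurate choice of rank $k$, but its factors mix all the rows and columns together. A CUR decomposition $A\approx CUR$ instead builds $C$ from actual columns and $R$ from actual rows, so these factors keep the sparsity and the meaning of the data.

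In some applications columns come only in groups, such as the time samples in one scene of a video or the columns held by one node of a cluster. For this setting Oswal, Jain, Xu and Eriksson [1] proposed the Block CUR algorithm and proved that it achieves

$$\|A-CUR\|_F\le(1+\varepsilon)\|A-A_k\|_F. \tag{1}$$

Their proof bounds the singular values of a sampled orthonormal basis, compares its pseudoinverse with its transpose, and splits the error into three terms. For the rows it invokes a theorem from [2].

**Main contributions.** We derive (1) from one lemma on sampled regression, applied first to the rows and then to the column blocks. The lemma bounds the mean of

$$Z=1-\frac{\text{optimal squared error}}{\text{squared error of the sampled solution}}.$$

The usual ratio, with the optimal error in the denominator, admits no such bound, which is why the usual proofs must first exclude badly conditioned samples. The variable $Z$ can be bounded on all samples at once by the Cauchy–Schwarz inequality. The proof therefore needs no subspace embedding, no rank condition on the sample, no estimate of a pseudoinverse and no union bound. It relies on no cited result.

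## 2 Setup and background

### 2.1 Notation

Let $A\in\mathbb R^{m\times n}$ and $1\le k\le\operatorname{rank}A$. The top $k$ left singular vectors form $U_{A,k}\in\mathbb R^{m\times k}$, and $A_k=U_{A,k}U_{A,k}^TA$. The set $[n]=\{1,\dots,n\}$ is partitioned into $G$ blocks, whose sizes may differ. We write $X^{(i)}$ for the columns of $X$ in block $i$, and $Y_{(i)}$ for the rows of $Y$ in block $i$.

The Frobenius and spectral norms satisfy $\|XY\|_F\le\|X\|_F\|Y\|_2\le\|X\|_F\|Y\|_F$. The only property of the pseudoinverse that we use is that $X^\dagger X$ is the orthogonal projector onto the row space of $X$.

### 2.2 The Block CUR problem and other related work

Drineas, Mahoney and Muthukrishnan [2] proved (1) for individually sampled columns by reducing CUR to two sampled regression problems. The main result of [1] extends this to blocks. Its parameters $\mu$ and $\alpha_R$ are defined in Section 3.2.

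**Theorem 1** (Theorem 2 of [1]). *Let $A$ have top-$k$ column space incoherence $\mu\le\mu_0$, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that builds $R$ from $r=O(\mu_0k^2\varepsilon^{-2}\ln\frac1\delta)$ rows and $C$ from $g=O(r^2\alpha_R^{-1}\varepsilon^{-2}\ln\frac1\delta)$ column blocks, takes $U$ to be the pseudoinverse of their scaled intersection, and satisfies (1) with probability at least $1-\delta$.*

The simplest earlier route we know to such a theorem is the two-condition analysis of sampled least squares, due to Sarlós [3] and to Drineas, Mahoney, Muthukrishnan and Sarlós [4]. Clarkson and Woodruff [5] treat matrix regression, and Larsen and Kolda [6] give a full account for leverage score sampling. Let $V$ be an orthonormal basis of the regression subspace and $S$ the sampling matrix. One shows that $\sigma_{\min}(V^TS)$ is probably not small, and separately that the optimal residual probably stays almost orthogonal to $V$ after sampling. When both events occur, the normal equations can be inverted to bound the error.

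Later work on sampling keeps the first condition. Charalambides, Pilanci and Hero [7] prove a subspace embedding for block leverage scores, and Niu, Garg, Dereziński and Liao [8] compute moments conditionally on an embedding event. Epperly and Webber [9] obtain exact unconditional means for Gaussian and random orthonormal sketches. They use rotation invariance, which sampling lacks.

We keep several ideas from this literature. The reduction to two regressions is from [2]. The use of the normal equations with the Pythagorean theorem is from [3, 4, 5]. The variance calculation is that of Drineas, Kannan and Mahoney [10], in the block form found in [1]. Our addition is the normalization by the algorithm's own error, together with inequality (6) below, which makes the first condition unnecessary. We are not aware of an earlier statement of the resulting Lemma 1.

## 3 The Block CUR algorithm

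We recall the method of [1]. Let $R$ be a matrix with $n$ columns and rank $\rho\ge1$, and let the columns of $V_R\in\mathbb R^{n\times\rho}$ be an orthonormal basis of its row space.

**Definition 1.** The *block leverage scores* of $R$ are $\ell_i=\|(V_R)_{(i)}\|_F^2$ for $i\in[G]$. They sum to $\rho$.

### 3.1 Algorithm details

Given probabilities $p_1,\dots,p_G$, draw $g$ block indices $j_1,\dots,j_g$ independently. The associated *sampling matrix* is

$$S=\left[\frac{I_n^{(j_1)}}{\sqrt{gp_{j_1}}}\ \ \cdots\ \ \frac{I_n^{(j_g)}}{\sqrt{gp_{j_g}}}\right],$$

so $AS$ consists of the chosen blocks of $A$, rescaled. Rows are sampled in the same way, with $[m]$ divided into blocks of size one.

> **Algorithm 1: Block CUR [1].**
>
> 1. *Rows.* Let $S_R$ sample $r$ rows with probabilities $1/m$, and set $R=S_R^TA$.
> 2. *Column blocks.* Let $S$ sample $g$ blocks with probabilities $p_i=\ell_i/\rho$, and set $C=AS$.
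> 3. *Output.* Return $C$, $R$ and $U=W^\dagger$, where $W=RS$.

In [1] the scores are divided by $r$. Dividing by $\rho$ is the same when $R$ has full row rank, and it gives a probability distribution in the other cases too. If $R=0$, then $CUR=0$ whichever blocks are chosen, and we set $p_i=1/G$.

### 3.2 Theoretical results and discussion

The sample sizes depend on two quantities, both taken from [1].

**Definition 2.** The *block stable rank* of $R$ is

$$\alpha_R=\min_{i:\ \ell_i>0}\frac{\|(V_R)_{(i)}\|_F^2}{\|(V_R)_{(i)}\|_2^2},$$

with $\alpha_R=1$ if $R=0$. Thus $1\le\alpha_R\le r$.

**Definition 3.** The *top-$k$ column space incoherence* of $A$ is $\mu=\frac mk\max_i\|U_{A,k}^Te_i\|_2^2$, where the $e_i$ are the standard basis vectors. Thus $\mu\ge1$.

Since $\alpha_R$ depends on the sampled rows, $g$ is chosen after Step 1, here as in Theorem 1.

**Theorem 2.** *Let $\mu\le\mu_0$ and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 independently $t=\lceil\ln\frac1\delta\rceil$ times, with any sample sizes satisfying*

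$$r\ge\frac{9\mu_0k(k+1)}{\varepsilon},\qquad g\ge\frac{9r(r+1)}{\alpha_R\,\varepsilon}. \tag{2}$$

*Then the output with the smallest error satisfies (1) with probability at least $1-\delta$.*

**Sample complexity.** The choices $r=\lceil18\mu_0k^2t/\varepsilon^2\rceil$ and $g=\lceil18r^2t/(\alpha_R\varepsilon^2)\rceil$ satisfy (2), so Theorem 2 contains Theorem 1. Keeping the best of $t$ runs is also the procedure of [1]. The rate $1/\varepsilon$ is familiar from sampled least squares [4, 6]. Matrix concentration can lower the quadratic dependence on the dimension, as in [6], but Theorem 1 does not call for this.

**Incoherence.** This hypothesis is needed only because the rows are drawn uniformly. The version without it, Corollary 1 of [1], follows from the same proof and is given in Appendix A.3.

**Comparison with earlier proofs.** At quadratic sample sizes, both conditions of the two-condition analysis can be checked with second moments. Even in that elementary form, each stage needs two tail bounds and a step that inverts the sampled Gram matrix. Table 1 lists what each proof requires.

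| Proof | Conditioning of the sample | Perturbation of a pseudoinverse | Failure events per run |
|---|---|---|---|
| Original [1] | needed | needed | three, plus a cited theorem for the rows |
| Two-condition analysis [3–6], adapted to blocks | needed in both stages | not needed | four |
| This paper | not needed | not needed | one |

*Table 1: Ingredients of three proofs of Theorem 1.*

### 3.3 Proof sketch of main result

We state the two steps here and prove them in full in the Appendix.

**Block regression lemma.** The first step compares the best fit to $A$ from the row space of a matrix $B$ with the fit computed from sampled blocks.

**Lemma 1.** *Let $A$ and $B\ne0$ be any fixed matrices with $n$ columns, and let the columns of $V\in\mathbb R^{n\times d}$ be an orthonormal basis of the row space of $B$. Let $S$ sample $g$ blocks with probabilities $p_i$, and suppose that $\|V_{(i)}\|_2^2\le Lp_i$ for all $i$. Then there is a random variable $Z\in[0,1]$ such that*

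$$\|A-AB^\dagger B\|_F^2=(1-Z)\,\|A-AS(BS)^\dagger B\|_F^2\qquad\text{and}\qquad \mathbb EZ\le\frac{(d+1)L}{g}.$$

Definitions 2 and 3 each supply a value of $L$, namely $\mu_0k$ for the rows and $\rho/\alpha_R$ for the column blocks. The two losses $Z$ add, and Markov's inequality for their sum gives the guarantee for a single run.

**Lemma 2.** *Let $\mu\le\mu_0$ and $\varepsilon\in(0,1)$, and assume (2). Then one run of Algorithm 1 satisfies (1) with probability at least $0.7$.*

**Remark.** The choice of denominator in $Z$ matters. Take $A=B=I_2$ with blocks of size one and $p_1=p_2=1/2$. The optimal error is $0$, but with probability $2^{1-g}$ only one column is ever drawn, and then the sampled solution has error $1$. So no multiple of the optimal error bounds the expected error, however large $g$ is. In Lemma 1 these outcomes have $Z=1$ and need no separate treatment.

## 4 Conclusion

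The Block CUR guarantee follows from two applications of one inequality for sampled regression. Once the excess error is divided by the error actually incurred, the conditioning of the sample drops out of the argument. Incoherence and block stable rank then play the same role: each bounds the variance of a sample mean.

## A Supplementary material: proofs

By Lemma 2, all $t$ independent runs fail with probability at most $0.3^t\le e^{-t}\le\delta$. This proves Theorem 2, and it remains to prove the two lemmas.

### A.1 Proof of Lemma 2

*Rows.* Apply Lemma 1 to $A^T$ with $B=U_{A,k}^T$ and the sampling matrix $S_R$. Here $d=k$, and Definition 3 allows $L=\mu_0k$. The optimal fit is $A_k^T$. The sampled fit has the form $A^TS_RY=R^TY$ for some matrix $Y$, so its error is at least $\|A-AR^\dagger R\|_F$. Hence

$$\|A-A_k\|_F^2\ge(1-Z_1)\|A-AR^\dagger R\|_F^2,\qquad \mathbb EZ_1\le\frac{\mu_0k(k+1)}{r}\le\frac\varepsilon9.$$

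*Column blocks.* Given $R\neq0$, apply Lemma 1 to $A$ with $B=R$. Here $d=\rho\le r$, and Definition 2 allows $L=\rho/\alpha_R$. The sampled fit is $CUR$. Hence

$$\|A-AR^\dagger R\|_F^2=(1-Z_2)\|A-CUR\|_F^2,\qquad \mathbb E[Z_2\mid R]\le\frac{\rho(\rho+1)}{\alpha_Rg}\le\frac\varepsilon9.$$

If $R=0$, this holds with $Z_2=0$.

Since $Z_1,Z_2\in[0,1]$, the two displays give

$$\|A-A_k\|_F^2\ge(1-Z_1-Z_2)\|A-CUR\|_F^2.$$

By Markov's inequality, $Z_1+Z_2>3\varepsilon/4$ with probability at most $\frac{2\varepsilon/9}{3\varepsilon/4}=\frac8{27}<0.3$. Otherwise (1) holds, because $1-3\varepsilon/4\ge(1+\varepsilon)^{-2}$ on $[0,1]$: the right side is convex, and the two sides agree at the endpoints. ∎

### A.2 Proof of Lemma 1

Write the optimal residual $A-AB^\dagger B=A(I-VV^T)$ as $\eta E$, where $\eta$ is its Frobenius norm and $\|E\|_F\le1$ (take $E=0$ if $\eta=0$). Put

$$\Delta=A-AS(BS)^\dagger B,\qquad N=V-SS^TV,\qquad F=\begin{bmatrix}V^T\\ E\end{bmatrix}.$$

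The matrix $F$ is not random, and $\|F\|_F^2\le d+1$.

Since $B(I-VV^T)=0$, we have $\Delta(I-VV^T)=\eta E$. Therefore

$$\Delta=(\Delta V)V^T+\eta E, \tag{3}$$

and by the Pythagorean theorem

$$\|\Delta\|_F^2=\|\Delta V\|_F^2+\eta^2. \tag{4}$$

So the identity in the lemma holds with $Z=\|\Delta V\|_F^2/\|\Delta\|_F^2\in[0,1]$, where we take $Z=0$ if $\Delta=0$.

Whatever the rank of $BS$, the normal equations hold:

$$\Delta SS^TB^T=AS\big(I-(BS)^\dagger BS\big)(BS)^T=0. \tag{5}$$

The columns of $V$ lie in the range of $B^T$, so $\Delta SS^TV=0$, that is, $\Delta V=\Delta N$. Using (3), and then Cauchy–Schwarz with (4), we get

$$\|\Delta V\|_F=\|\Delta N\|_F\le\|\Delta V\|_F\,\|V^TN\|_F+\eta\,\|EN\|_F\le\|\Delta\|_F\,\|FN\|_F. \tag{6}$$

Thus $Z\le\|FN\|_F^2$ on every outcome.

Finally,

$$FN=FV-\frac1g\sum_{u=1}^g\frac{F^{(j_u)}V_{(j_u)}}{p_{j_u}}.$$

The summands are independent and identically distributed. Their mean is $FV$, because $p_i=0$ forces $V_{(i)}=0$. Bounding their variance by their second moment gives

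$$\mathbb EZ\le\mathbb E\|FN\|_F^2\le\frac1g\sum_{i:\ p_i>0}\frac{\|F^{(i)}\|_F^2\,\|V_{(i)}\|_2^2}{p_i}\le\frac Lg\|F\|_F^2\le\frac{(d+1)L}{g}.\qquad∎$$

### A.3 Sampling without incoherence

**Corollary 1.** *Suppose that Step 1 of Algorithm 1 draws row $i$ with probability $\|U_{A,k}^Te_i\|_2^2/k$. Then Theorem 2 holds without any assumption on $\mu$, with $\mu_0$ replaced by $1$ in (2).*

*Proof.* These probabilities allow $L=k$ in the row stage of Appendix A.1. The rest of the proof is unchanged. ∎
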